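\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{High-rank Neural Networks Need Fewer Samples:\\ A Sharp Rank Law via Functional Transcendence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the rank of a deep network governs the number of samples needed to learn it exactly.
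Consider tanh or sigmoid networks from $\R^d$ to $\R^d$ with width $d$ and $H$ hidden neurons, so that the number of parameters is of order $dH$.
For every target network of rank $r$, more than $(d-r+11)H$ random samples almost surely force every interpolating network to equal the target.
Some targets of rank $r$ need more than $(d-r+1)H$ samples.
Thus, the sample size for every invertible network is proportional to its number of neurons, and in the worst case each lost unit of rank costs about $H$ further samples.
No norm constraint, smoothing, or genericity of the weights is assumed.
The proof rests on a rigidity theorem for networks that agree on a submanifold, which we derive from the Ax--Schanuel theorem.
\end{abstract}

\section{Introduction}
Deep neural networks often generalize from far fewer samples than they have parameters.
Most explanations show that the trained network is smaller than it appears.
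This is the case for bounds based on norms \citep{bartlett17,golowich18}, compression \citep{arora18}, and rank sparsity \citep{ledent25}.
All of these bounds favor weight matrices of low rank.

Experiments indicate that high-rank networks also generalize well \citep{goldblum20}.
To explain this, \citet{hashimoto24,hashimoto25} derived Rademacher complexity bounds from Koopman operators.
For invertible weight matrices $W_l$ and sample size $S$, the bound in the second work has the form
\[
O\bigg(\frac{1}{\sqrt S}\prod_l\frac{\Vert K_{\sigma_l}\Vert}{|\det W_l|^{1/2}}\bigg),
\]
where $K_{\sigma_l}$ is the Koopman operator of the $l$th activation function.
It shows that large singular values are compatible with a small complexity.

However, this bound concerns a smoothed model, and its constant diverges when the smoothing is removed.
It also comes with no lower bound for networks of lower rank.
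The underlying question therefore remains: \emph{does high rank reduce the number of samples that the network itself needs, and by how much?}

In this paper, we answer this question for exact learning, where the labels come from a target network and every network with zero training error must have zero test error.
Consider tanh or sigmoid networks from $\R^d$ to $\R^d$ with width $d$, $H$ hidden neurons, and $P=\Theta(dH)$ parameters.
Let $S_r$ be the number of random samples needed for the hardest target whose input--output Jacobian has rank $r$.
We prove the \emph{rank law}
\begin{equation}\label{eq:law}
(d-r+1)H\;<\;S_r\;\le\;(d-r+11)H+1\qquad(1\le r\le d).
\end{equation}
The guarantee previously available for arbitrary targets is of order $P$.
\citet{sontag02} showed that $2P+1$ generic samples separate all functions in an analytic family, and his dimension count gives $P+1$ for a fixed target.
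Recent results on identifying networks from their outputs also use $2P+1$ samples \citep{grohs26,sarangi26}.
For invertible targets, \eqref{eq:law} gains a factor of the order of the width.

One may try to obtain this gain by counting equations, since each sample supplies $d$ of them.
This count is unreliable, because two networks can agree on a hypersurface, and a sample then imposes only one condition.
In fact, by \eqref{eq:law}, some targets with $d/2$ functionally independent outputs still need $\Omega(P)$ samples.
We must therefore control all networks that agree with the target on a submanifold of small codimension, including degenerate networks and networks far from the target.
We do this with the theorem of \citet{ax71} on the transcendence of exponentials.
It implies that the relations between the two networks are almost preserved from one layer to the next.
When the rank is high, this ties nearly every neuron of the competing network to the target.

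Our contributions are the following.
\begin{itemize}
\item We prove that the networks that agree with a target of rank $r$ on a submanifold of codimension $c$ have only $(d-r+O(c+1))H$ degrees of freedom (Theorem~\ref{thm:rigid}).
\item We deduce the upper bound in \eqref{eq:law} for every target (Theorem~\ref{thm:upper}) and prove matching lower bounds (Theorem~\ref{thm:lower}). The conclusion is stable under perturbations of the labels (Proposition~\ref{prop:noise}).
\end{itemize}

\paragraph{Notations and remarks}
Scalar functions act on vectors elementwise, and $a\cdot b=\sum_ia_ib_i$.
Analytic means real analytic, possibly with complex values.
``Almost every'' refers to the Lebesgue measure, so such statements hold almost surely for i.i.d.\ inputs from any distribution with a density.
Appendix~\ref{ap:proofs} contains the proofs, and Appendix~\ref{ap:comparison} compares the result with earlier work.

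\section{Preliminaries}
\subsection{Transcendence degree and derivations}
For fields $F\subseteq K$, the \emph{transcendence degree} $\td(K/F)$ is the largest number of elements of $K$ that satisfy no nontrivial polynomial relation over $F$.
A \emph{derivation} of a field $K\supseteq\C$ is a $\C$-linear map $\partial:K\to K$ with $\partial(ab)=a\,\partial b+b\,\partial a$.
We use two standard facts \citep[Chapter VIII, \S\S4--5]{lang02}.

\begin{lemma}\label{lem:fields}
(a) If $K$ is finitely generated over $\C$, its derivations form a $K$-vector space of dimension $\td(K/\C)$.

(b) Let $F\subseteq F'$ be fields with $F$ algebraically closed, and let $y$ be a finite tuple in an extension of $F'$.
If $\td(F'(y)/F')=\td(F(y)/F)$, then elements of $F'$ that are linearly independent over $F$ remain linearly independent over $F(y)$.
\end{lemma}

\subsection{Ax--Schanuel theorem}
The analytic functions on an open ball in $\R^n$ form an integral domain, and we work in its field of fractions.
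For a tuple $y$ of such functions, let $\ld(y)$ be the dimension of their $\Q$-linear span modulo constants.
Let $\rank(Dy)$ be the maximal rank of their Jacobian matrix.

\begin{lemma}[{\citealp[Theorem 3]{ax71}}]\label{lem:ax}
We have $\td(\C(y,e^y)/\C)\ge\ld(y)+\rank(Dy)$.
\end{lemma}

We apply it in the following form.

\begin{lemma}\label{lem:ax2}
Let $x$ and $z$ be tuples of analytic functions on a ball, and let $\omega\in\C\setminus\{0\}$.
Then $\td(\C(x,z,e^{\omega z})/\C)\ge\ld(z)+\rank(Dx)$.
\end{lemma}

\subsection{Analytic sets}
The zero set of a nonzero analytic function on a connected open set has measure zero.
The common zero set of finitely many analytic functions on an open set is a countable union of analytic submanifolds.
We also use the {\L}ojasiewicz inequality.
It states that if $g_1,g_2$ are real-valued and analytic near a product of closed balls, and $g_2$ vanishes at the zeros of $g_1$ in this product, then $|g_2|\le C|g_1|^\alpha$ there for some $C,\alpha>0$.
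See \citet{bierstone88} for these facts.

\section{Problem Setting}
\subsection{Deep networks and their rank}
Let $d\ge1$ and $L\ge2$.
A parameter $\theta=(W_l,b_l)_{l=1}^L$, where $W_l\in\R^{d\times d}$ and $b_l\in\R^d$, defines $f_\theta:\R^d\to\R^d$ by
\[
h_0=x,\qquad z_l=W_lh_{l-1}+b_l\ \ (1\le l\le L),\qquad h_l=\sigma(z_l)\ \ (1\le l<L),\qquad f_\theta(x)=z_L.
\]
There are $H=(L-1)d$ hidden neurons and $P=Ld(d+1)$ parameters.
Narrower layers are included by padding with zeros.
We call $\theta$ \emph{invertible} if all the $W_l$ are invertible.

\begin{assumption}\label{as:sigma}
The activation function $\sigma:\R\to\R$ is nonconstant, and $\sigma(t)=\varphi(e^{\omega t})$ for some $\omega\in\C\setminus\{0\}$ and some complex rational function $\varphi$ with no pole on $e^{\omega\R}$.
\end{assumption}

\begin{example}
The hyperbolic tangent is given by $\omega=2$ and $\varphi(u)=(u-1)/(u+1)$.
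The sigmoid, the exponential, and the sine also satisfy Assumption~\ref{as:sigma}.
\end{example}

Assumption~\ref{as:sigma} is in force throughout.
We fix a target $\theta^\star$, write $f^\star=f_{\theta^\star}$, and mark all its quantities with a star.

\begin{definition}[Rank]
The \emph{rank} of the target is $r=\max_x\rank Df^\star(x)$.
\end{definition}

If $\sigma'$ has no zero, as for tanh and the sigmoid, then Sylvester's inequality gives
\begin{equation}\label{eq:sylvester}
\max_l\,(d-\rank W_l^\star)\;\le\; d-r\;\le\;\sum_{l=1}^L(d-\rank W_l^\star).
\end{equation}
In this case, $r=d$ if and only if the target is invertible.

\subsection{Sample size for exact learning}
\begin{definition}
A sample $(x_1,\ldots,x_S)$ \emph{determines} the target if every $\theta\in\R^P$ with $f_\theta(x_s)=f^\star(x_s)$ for all $s$ satisfies $f_\theta=f^\star$ on $\R^d$.
Let $S(\theta^\star)$ be the least $S$ such that almost every sample of size $S$ determines the target.
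Let $S_r$ be the supremum of $S(\theta^\star)$ over the targets of rank $r$.
\end{definition}

The competing parameter $\theta$ is unrestricted.
Thus, with $S(\theta^\star)$ samples, any training method that fits the data predicts correctly everywhere, even outside the support of the data distribution.

\section{Sample Size Bound}
\subsection{Rigidity of networks that agree on a submanifold}
Let $F_\star\subseteq\C$ be the countable field generated by the entries of $\theta^\star$ and the coefficients of $\varphi$.
We measure the freedom of a parameter $\theta$ by $\td(F_\star(\theta)/F_\star)$.
The parameters for which this number is at most $p$ lie in a countable union of algebraic varieties of dimension at most $p$.

\begin{theorem}\label{thm:rigid}
Let $M\subseteq\R^d$ be an analytic submanifold of codimension $c$ that contains a point where $Df^\star$ has rank $r$.
If $f_\theta=f^\star$ on $M$, then
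\[
\td(F_\star(\theta)/F_\star)\le(d-r+4+7c)H .
\]
\end{theorem}

An argument that treats one layer at a time could accumulate a loss of $c$ dimensions per layer.
We avoid this by treating all layers together, with the following lemma.
Let $K$ be a field and $N_1,\ldots,N_L\in K^{d\times d}$.
Define the shift $N$ on $(K^d)^{L+1}$ by
\[
N(\zeta_0,\ldots,\zeta_L)=(0,N_1\zeta_0,\ldots,N_L\zeta_{L-1}).
\]
Put $J_{l,j}=N_l\cdots N_{j+1}$ for $l>j$, and $J_{j,j}=I$.
For a subspace $A\subseteq(K^d)^{L+1}$, put
\[
A[l]=\{\zeta_l\mid \zeta\in A,\ \zeta_0=\cdots=\zeta_{l-1}=0\}\subseteq K^d .
\]

\begin{lemma}\label{lem:shift}
Let $A\subseteq B$ be subspaces with $NA\subseteq B$ and $\dim B-\dim A\le c$.
For every $j$, there is a subspace $G$ of codimension at most $c$ in $B[j]$ such that $J_{l,j}G\subseteq A[l]$ for $l=j,\ldots,L$.
\end{lemma}

\subsection{Networks of arbitrary rank}
Suppose that a positive-measure set of samples can be fitted by wrong networks.
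We show that one of these networks agrees with the target on a submanifold of some codimension $c\ge1$ and has at least $cS$ degrees of freedom.
Comparison with Theorem~\ref{thm:rigid} gives the main result.

\begin{theorem}\label{thm:upper}
Let the target have rank $r$, and let $S>(d-r+11)H$.
Then almost every sample of size $S$ determines the target.
\end{theorem}

\subsection{Invertible neural networks}
By \eqref{eq:sylvester}, the hypothesis can be checked from the weight matrices.

\begin{corollary}\label{cor:weights}
Let $\sigma$ be tanh or the sigmoid, and let $\kappa=\sum_l(d-\rank W_l^\star)$.
Then $S(\theta^\star)\le(\kappa+11)H+1$.
In particular, $S(\theta^\star)\le11H+1$ whenever $\prod_l\det W_l^\star\ne0$.
\end{corollary}

\begin{example}
For $d=1000$ and $L=10$, the network has more than $10^7$ parameters.
Every invertible target is determined by $10^5$ random samples.
\end{example}

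\section{Sharpness of the Bound}
In this section, $\sigma$ is tanh or the sigmoid.
The lower bounds come from families of networks whose values on a sample can be varied independently.

\begin{lemma}\label{lem:jac}
Let $\theta^\star$ be invertible and $S_0=L(d+1)$.
For almost every $(x_1,\ldots,x_{S_0})$, the map $\theta\mapsto(f_\theta(x_s))_{s\le S_0}\in\R^P$ has an invertible derivative at $\theta^\star$.
\end{lemma}

\begin{theorem}\label{thm:lower}
(a) Every invertible target satisfies $S(\theta^\star)\ge L(d+1)$.

(b) Let $1\le r\le d$. Consider the target with zero biases, $W_1^\star=\cdots=W_{L-1}^\star=I$, and
\[
W_L^\star y=(y_1,\ldots,y_{r-1},\,y_r+\cdots+y_d,\,0,\ldots,0).
\]
It has rank $r$, and $S(\theta^\star)\ge(d-r+1)(L-1)(d+1)$.
\end{theorem}

Combining Theorems~\ref{thm:upper} and \ref{thm:lower}, we obtain the following.

\begin{corollary}[Rank law]
The inequalities \eqref{eq:law} hold.
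Moreover, every invertible target satisfies $H<S(\theta^\star)\le11H+1$.
\end{corollary}

\begin{remark}
The leading constant is sharp: $S_r/((d-r)H)\to1$ as $d-r\to\infty$, uniformly in the depth.
The wrong interpolants in Theorem~\ref{thm:lower} can be chosen arbitrarily close to the target, with weight matrices of the same ranks.
Hence, knowing these ranks does not remove them.
\end{remark}

\begin{remark}\label{rem:scalar}
The rank must be kept up to the output.
For $r=1$, Theorem~\ref{thm:lower}(b) describes a scalar-valued network whose hidden weight matrices are all the identity, and it needs at least $(d+1)H$ samples.
Thus, for exact learning, invertible hidden layers followed by a scalar readout do not give the gain of Corollary~\ref{cor:weights}.
\end{remark}

\section{Generalization to Perturbed Labels}
Let $\hat{\mathcal E}(\theta)=\big(\frac1S\sum_s\Vert f_\theta(x_s)-f^\star(x_s)\Vert^2\big)^{1/2}$ be the error on the sample.

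\begin{proposition}\label{prop:noise}
Let $S\ge S(\theta^\star)$. The following statements hold for almost every sample.

(a) Suppose that at most $k$ labels are changed arbitrarily and $S\ge S(\theta^\star)+2k$. Then every network that fits at least $S-k$ labels equals $f^\star$.

(b) For every $\rho>0$, there are $C,\alpha>0$, depending on $\rho$, the target, and the sample, such that
\[
\sup_{\Vert x\Vert\le\rho}\Vert f_\theta(x)-f^\star(x)\Vert\le C\,\hat{\mathcal E}(\theta)^\alpha\qquad\text{whenever }\Vert\theta\Vert\le\rho .
\]

(c) If $\sigma$ is tanh or the sigmoid and the target is invertible, then (b) holds with $\alpha=1$.
\end{proposition}

For example, suppose that $\Vert\theta^\star\Vert\le\rho$ and each label is perturbed by at most $\varepsilon$.
A least squares estimator over $\Vert\theta\Vert\le\rho$ has $\hat{\mathcal E}\le2\varepsilon$.
In case (c), its uniform test error is therefore at most $2C\varepsilon$.

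\section{Conclusion and Limitation}
We showed that high rank reduces the worst-case sample size for exact learning, from the order of the number of parameters at rank one to the order of the number of neurons at full rank.
Between these extremes, the sample size is $(d-r)H$ up to an additive term of order $H$.

The result concerns targets that the architecture can represent, and it does not provide a training algorithm.
The constants in Proposition~\ref{prop:noise} are not explicit, so the result does not replace a Rademacher complexity bound at a fixed noise level.
Estimating them by determinants would give a quantitative link to the Koopman-based theory.
Assumption~\ref{as:sigma} excludes softplus and GELU, for which we do not know whether the law holds.
It also excludes piecewise linear activations, for which a whole sample can fall into one linear piece with positive probability.

\begin{thebibliography}{99}
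\bibitem[Arora et~al.(2018)]{arora18} S.~Arora, R.~Ge, B.~Neyshabur, and Y.~Zhang. Stronger generalization bounds for deep nets via a compression approach. \emph{ICML}, 2018.
\bibitem[Ax(1971)]{ax71} J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.}, 93:252--268, 1971.
\bibitem[Bartlett et~al.(2017)]{bartlett17} P.~Bartlett, D.~Foster, and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS}, 2017.
\bibitem[Bierstone and Milman(1988)]{bierstone88} E.~Bierstone and P.~Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67:5--42, 1988.
\bibitem[Fefferman(1994)]{fefferman94} C.~Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoam.}, 10:507--555, 1994.
\bibitem[Goldblum et~al.(2020)]{goldblum20} M.~Goldblum, J.~Geiping, A.~Schwarzschild, M.~Moeller, and T.~Goldstein. Truth or backpropaganda? An empirical investigation of deep learning theory. \emph{ICLR}, 2020.
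\bibitem[Golowich et~al.(2018)]{golowich18} N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem[Grohs and Tr\"odler(2026)]{grohs26} P.~Grohs and M.~Tr\"odler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.
\bibitem[Hashimoto et~al.(2024)]{hashimoto24} Y.~Hashimoto, S.~Sonoda, I.~Ishikawa, A.~Nitanda, and T.~Suzuki. Koopman-based generalization bound: New aspect for full-rank weights. \emph{ICLR}, 2024.
\bibitem[Hashimoto et~al.(2025)]{hashimoto25} Y.~Hashimoto, S.~Sonoda, I.~Ishikawa, and M.~Ikeda. Why high-rank neural networks generalize?: An algebraic framework with RKHSs. arXiv:2509.21895, 2025.
\bibitem[Lang(2002)]{lang02} S.~Lang. \emph{Algebra}. Revised third edition, Springer, 2002.
\bibitem[Ledent et~al.(2025)]{ledent25} A.~Ledent, R.~Alves, and Y.~Lei. Generalization bounds for rank-sparse neural networks. arXiv:2510.21945, 2025.
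\bibitem[Sarangi et~al.(2026)]{sarangi26} S.~Sarangi, Y.~Sverdlov, A.~Dayan, H.~Maron, and N.~Dym. Finite probes suffice: Identifiability and universality for weight-space learning. arXiv:2609.33901, 2026.
\bibitem[Sontag(2002)]{sontag02} E.~D.~Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.}, 12:553--583, 2002.
\bibitem[Vla\v{c}i\'c and B\"olcskei(2020)]{vlacic20} V.~Vla\v{c}i\'c and H.~B\"olcskei. Affine symmetries and neural network identifiability. arXiv:2006.11727, 2020.
\bibitem[Zhang et~al.(2024)]{zhang24} Y.~Zhang, L.~Zhang, Z.~Zhang, and Z.~Bai. Local linear recovery guarantee of deep neural networks at overparameterization. arXiv:2406.18035, 2024.
\bibitem[Zilber(2002)]{zilber02} B.~Zilber. Exponential sums equations and the Schanuel conjecture. \emph{J. London Math. Soc.}, 65:27--44, 2002.
\end{thebibliography}

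\appendix
\section*{Appendix}
\section{Proofs}\label{ap:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:ax2}]
Lemma~\ref{lem:ax} with $y=(\omega x,\omega z)$ gives
\[
\td(\C(x,z,e^{\omega z},e^{\omega x})/\C)\ge\ld(x,z)+\rank(Dx).
\]
Choose $\ld(x,z)-\ld(z)$ entries of $x$ that, together with $z$, span all entries of $x$ over $\Q$ modulo constants.
Every $e^{\omega x_j}$ is algebraic over the field generated over $\C$ by $e^{\omega z}$ and the chosen entries of $e^{\omega x}$.
Hence, removing $e^{\omega x}$ lowers the transcendence degree by at most $\ld(x,z)-\ld(z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Filtering by the number of initial zero blocks gives $\dim A=\sum_l\dim A[l]$, and likewise for $B$.
Thus, the nonnegative integers $e_l=\dim B[l]-\dim A[l]$ sum to at most $c$.
The inclusion $NA\subseteq B$ gives $N_{l+1}A[l]\subseteq B[l+1]$.

Put $G_j=A[j]$ and $G_{l+1}=\{v\in G_l\mid J_{l+1,j}v\in A[l+1]\}$.
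Since $J_{l,j}G_l\subseteq A[l]$, we have $J_{l+1,j}G_l\subseteq B[l+1]$.
Therefore, $G_{l+1}$ has codimension at most $e_{l+1}$ in $G_l$.
The subspace $G=G_L$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
If $c=d$, the bound exceeds $2(d+1)H\ge P$, so we assume $c<d$.
Shrink $M$ around the given point so that it is parametrized by a ball in $\R^{d-c}$.
We regard the input $x$ and all quantities of both networks as functions on this ball.
By hypothesis, $z_L=z_L^\star$.

Let $z=(z_1,\ldots,z_{L-1})$, $u=e^{\omega z}$, and $h=\varphi(u)$.
Each of these tuples has $H$ entries. Define $z^\star,u^\star,h^\star$ likewise, and put
\[
K=\C(x,u,u^\star),\qquad D_0=I,\qquad D_l=\diag(\sigma'(z_l))\quad(1\le l<L).
\]
The field $K$ contains all activations and preactivations of both networks.
It also contains the entries of $D_l$, since $\sigma'(t)=\omega e^{\omega t}\varphi'(e^{\omega t})$.
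Let
\[
\mathcal R=\{(q,q^\star)\in\Q^H\times\Q^H\mid q\cdot z+q^\star\cdot z^\star\text{ is constant}\},
\]
and put $m=\dim_\Q\mathcal R$ and $n=d+2H-m$.
Since $\ld(z,z^\star)=2H-m$ and $\rank(Dx)=d-c$, Lemma~\ref{lem:ax2} gives
\begin{equation}\label{eq:ax}
\td(K/\C)\ge n-c .
\end{equation}

\medskip\noindent\emph{Step 1: The linear relations among the activations are defined over a small field.}
Let $v=(1,x,h,h^\star)$ and $\Lambda=\{a\in\C^{1+d+2H}\mid a\cdot v=0\}$.
We claim that $\Lambda$ has a basis with entries in a field $F$ such that $F_\star\subseteq F\subseteq\C$ and
\begin{equation}\label{eq:F}
\td(F/F_\star)\le2H+c(d+2H).
\end{equation}

For a subfield $F\subseteq\C$, put $\tau(F)=\td(F(x,u,u^\star)/F)$.
This number does not increase when $F$ grows, so $\tau(F)\ge n-c$ by \eqref{eq:ax}.
Choose $2H-m$ entries of $(z,z^\star)$ that form a basis of their $\Q$-span modulo constants.
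For each of the other $m$ entries, a positive power of the corresponding entry of $(u,u^\star)$ is a constant times a Laurent monomial in the chosen entries of $(u,u^\star)$.
Let $F_0$ be the algebraic closure of the field generated by $F_\star$ and these $m$ constants.
Then $\td(F_0/F_\star)\le2H$ and $\tau(F_0)\le n$.

Suppose that $F\supseteq F_0$ is algebraically closed and $\Lambda$ has no basis with entries in $F$.
Choose $a\in\Lambda$ outside the $\C$-span of the elements of $\Lambda$ with entries in $F$, and scale it so that one entry is $1$.
Let $F'$ be the algebraic closure of $F(a)$, so that $\td(F'/F)\le d+2H$.
We show that $\tau(F')<\tau(F)$.
Write $a=\sum_j\gamma_ja^{(j)}$, where the $\gamma_j\in F'$ are linearly independent over $F$ and the vectors $a^{(j)}$ have entries in $F$.
Then $\sum_j\gamma_j(a^{(j)}\cdot v)=0$, and $a^{(j)}\cdot v\in F(x,u,u^\star)$.
If $\tau(F')=\tau(F)$, Lemma~\ref{lem:fields}(b) gives $a^{(j)}\in\Lambda$ for every $j$, contrary to the choice of $a$.

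Starting from $F_0$, we can therefore make such an extension at most $c$ times. This proves the claim.

\medskip\noindent\emph{Step 2: The weights solve a linear system over $F$.}
Write $q=(q_1,\ldots,q_{L-1})$ with $q_l\in\Q^d$.
Consider the following conditions on complex $d\times d$ matrices $V=(V_1,\ldots,V_L)$, with the functions $h_l$ held fixed:
\begin{equation}\label{eq:system}
\sum_{l<L}q_l\cdot V_lh_{l-1}+q^\star\cdot z^\star\in\C\quad\text{for all }(q,q^\star)\in\mathcal R,
\qquad V_Lh_{L-1}-z_L^\star\in\C^d .
\end{equation}
The tuple $W=(W_1,\ldots,W_L)$ satisfies them.

The target's preactivations are affine in $(x,h^\star)$ with coefficients in $F_\star$.
Thus, each scalar condition says that a linear form in $(x,h,h^\star)$ is constant, and the coefficient vector of this form is an affine function of $V$ over $F_\star$.
The form is constant exactly when this vector belongs to the projection of $\Lambda$ that deletes the first entry.
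By Step 1, this projection is cut out by linear equations over $F$.
Hence, \eqref{eq:system} is an inhomogeneous linear system over $F$.

Let $\mathcal S$ be the solution space of the homogeneous system.
By Gaussian elimination, all entries of $W$ are affine functions over $F$ of $\dim_\C\mathcal S$ of them.
Adding the $H+d$ biases, we obtain
\begin{equation}\label{eq:theta}
\td(F(\theta)/F)\le\dim_\C\mathcal S+H+d .
\end{equation}
Let $\mathcal U=\{q\mid(q,q^\star)\in\mathcal R\text{ for some }q^\star\}$.
Explicitly, $\mathcal S$ consists of the tuples $\Delta$ such that
\begin{equation}\label{eq:hom}
\sum_{l<L}q_l\cdot\Delta_lh_{l-1}\in\C\quad\text{for all }q\in\mathcal U,\qquad\Delta_Lh_{L-1}\in\C^d .
\end{equation}

\medskip\noindent\emph{Step 3: Two almost invariant subspaces.}
To a derivation $\partial$ of $K$, associate $(\zeta_0,\zeta,\zeta^\star)\in K^d\times K^H\times K^H$ by the elementwise formulas
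\[
\zeta_0=\partial x,\qquad\zeta=(\zeta_1,\ldots,\zeta_{L-1})=\frac{\partial u}{\omega u},\qquad\zeta^\star=\frac{\partial u^\star}{\omega u^\star}.
\]
These derivations are algebraic, and $\zeta$ need not equal $\partial z$.
The association is $K$-linear and injective. Let $E$ be its image.

For an integer vector in $\mathcal R$, the corresponding Laurent monomial in $(u,u^\star)$ is constant.
Taking its logarithmic derivative shows that $E$ is contained in
\[
\widetilde E=\{(\zeta_0,\zeta,\zeta^\star)\mid q\cdot\zeta+q^\star\cdot\zeta^\star=0\text{ for all }(q,q^\star)\in\mathcal R\}.
\]
We have $\dim_K\widetilde E=n$.
By \eqref{eq:ax} and Lemma~\ref{lem:fields}(a), $E$ has codimension at most $c$ in $\widetilde E$.

Let $N$ be the shift with $N_l=W_lD_{l-1}$.
Since $\partial h_l=D_l\zeta_l$ for $0\le l<L$, every derivation satisfies
\begin{equation}\label{eq:shift}
N(\zeta_0,\zeta,w)=(0,\partial z,\partial z_L)\qquad\text{for all }w\in K^d .
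\end{equation}
Define four subspaces of $(K^d)^{L+1}=K^d\times K^H\times K^d$ by
\begin{align*}
A&=\{(\zeta_0,\zeta,w)\mid w\in K^d,\ (\zeta_0,\zeta,\zeta^\star)\in E\text{ for some }\zeta^\star\},\\
B&=\{(\zeta_0,\zeta,w)\mid w\in K^d,\ (\zeta_0,\zeta,\zeta^\star)\in\widetilde E\text{ for some }\zeta^\star\},\\
Y&=\{(0,\zeta,0)\mid q\cdot\zeta=0\text{ for all }q\in\mathcal U\},\\
Y'&=\{(0,\zeta,0)\mid\zeta\text{ comes from a derivation with }\partial x=0,\ \partial u^\star=0\}.
\end{align*}

The pair $A\subseteq B$ satisfies the hypotheses of Lemma~\ref{lem:shift}.
Indeed, the codimension is at most that of $E$ in $\widetilde E$.
Differentiating the relations that define $\mathcal R$ gives $(0,\partial z,\partial z^\star)\in\widetilde E$, so $NA\subseteq B$ by \eqref{eq:shift}.

The pair $Y'\subseteq Y$ also satisfies them.
These spaces are identified with the intersections of $E$ and $\widetilde E$ with $\{\zeta_0=0,\ \zeta^\star=0\}$, so the codimension is at most $c$.
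A derivation that kills $x$ and $u^\star$ also kills $z^\star$ and $z_L^\star$.
It therefore satisfies $q\cdot\partial z=0$ for $q\in\mathcal U$, and $\partial z_L=0$.
Thus, $NY'\subseteq Y$ by \eqref{eq:shift}.

\medskip\noindent\emph{Step 4: The role of the rank.}
Put $\mu_l=d-\dim A[l]$ and $\nu_l=\dim Y[l]$. We claim that
\begin{equation}\label{eq:munu}
\mu_0\le c,\qquad\nu_L=0,\qquad\mu_l+\nu_l\le d-r+3c\quad(1\le l<L).
\end{equation}
The first statement follows from $B[0]=K^d$ and Lemma~\ref{lem:shift}. The second follows from the definition of $Y$.

The matrix $J_{L,0}$ is the Jacobian $Df_\theta$ evaluated along $M$.
At the given point, $Df_\theta$ and $Df^\star$ agree on the tangent space of $M$.
Hence, $J_{L,0}$ has rank at least $r-c$ at that point, and thus over $K$.
Lemma~\ref{lem:shift} for $A\subseteq B$ and $j=0$ gives $G\subseteq K^d$ of codimension at most $c$ with $J_{l,0}G\subseteq A[l]$.
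Therefore,
\[
\dim J_{L,l}A[l]\ge\dim J_{L,0}G\ge r-2c .
\]
Lemma~\ref{lem:shift} for $Y'\subseteq Y$ and $j=l$ gives a subspace $G'\subseteq Y'[l]$ of dimension at least $\nu_l-c$ with $J_{L,l}G'\subseteq Y'[L]=\{0\}$.
Since $Y'\subseteq A$, the space $G'$ lies in the kernel of $J_{L,l}$ restricted to $A[l]$.
The rank--nullity theorem gives $\dim A[l]\ge(r-2c)+(\nu_l-c)$, which proves \eqref{eq:munu}.

\medskip\noindent\emph{Step 5: The dimension of $\mathcal S$.}
First, $D_l$ is injective on $A[l]$ for $0\le l<L$.
Indeed, if a diagonal entry of $D_l$ is the zero function, then the preactivation of that neuron is constant, because the zeros of $\sigma'$ are isolated.
The corresponding entry of $\zeta_l$ then vanishes for every derivation.

Let $\Delta\in\mathcal S$. Applying a derivation to \eqref{eq:hom} gives
\[
(0,\ \Delta_1D_0\zeta_0,\ \ldots,\ \Delta_LD_{L-1}\zeta_{L-1})\in Y .
\]
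Restricting to the derivations with $\zeta_j=0$ for all $j<l-1$, we obtain
\[
\Delta_l\big(D_{l-1}A[l-1]\big)\subseteq Y[l]\qquad(1\le l\le L).
\]
Thus, $\Delta_l$ maps a fixed subspace of codimension $\mu_{l-1}$ into a fixed subspace of dimension $\nu_l$.
The matrices over $K$ with this property form a space of dimension at most $d(\mu_{l-1}+\nu_l)$.
Complex vectors that are linearly independent over $\C$ remain so over $K$.
By \eqref{eq:munu},
\[
\dim_\C\mathcal S\le d\sum_{l=1}^L(\mu_{l-1}+\nu_l)\le dc+(d-r+3c)H .
\]
Combining this with \eqref{eq:F}, \eqref{eq:theta}, and $d\le H$ gives
\[
\td(F_\star(\theta)/F_\star)\le(2+3c)H+(d-r+4c)H+2H=(d-r+4+7c)H .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The set $\mathcal O=\{x\mid\rank Df^\star(x)=r\}$ is open, and its complement has measure zero.
Write $X=(x_1,\ldots,x_S)$ and consider
\[
\mathcal Z=\{(\theta,X)\in\R^P\times\mathcal O^S\mid f_\theta\ne f^\star,\ f_\theta(x_s)=f^\star(x_s)\text{ for all }s\}.
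\]
The condition $f_\theta\ne f^\star$ is open in $\theta$, so $\mathcal Z$ is a countable union of analytic submanifolds.
We must show that its projection to $\mathcal O^S$ has measure zero.

Suppose otherwise.
By Sard's theorem, the projection is a submersion at some point of one of these submanifolds.
Hence, there is an analytic map $X\mapsto\theta(X)$ on a nonempty open set with $(\theta(X),X)\in\mathcal Z$.
Shrink this set so that $D\theta$ has constant rank $p$.
Let $T_X=\ker D\theta(X)$, and let $\pi_s$ be the projection $X\mapsto x_s$.
Shrink the set again so that each $\pi_s(T_X)$ has constant codimension $c_s$ in $\R^d$.
Since $T_X\subseteq\prod_s\pi_s(T_X)$, we have
\[
c_1+\cdots+c_S\le p .
\]

Some $p$ coordinates of $\theta(X)$ take all values in a nonempty open subset of $\R^p$.
Since $F_\star$ is countable, almost every point of $\R^p$ has algebraically independent coordinates over $F_\star$.
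We can therefore choose $X^0$ such that $\theta^0=\theta(X^0)$ satisfies $\td(F_\star(\theta^0)/F_\star)\ge p$.

The fiber $\{X\mid\theta(X)=\theta^0\}$ is an analytic submanifold with tangent spaces $T_X$.
By the constant rank theorem, $\pi_s$ maps a neighborhood of $X^0$ in this fiber onto an analytic submanifold $M_s\subseteq\mathcal O$ of codimension $c_s$.
By construction, $f_{\theta^0}=f^\star$ on $M_s$.
Since $f_{\theta^0}\ne f^\star$ and both are analytic, $c_s\ge1$.

Let $c=\min_sc_s$, and apply Theorem~\ref{thm:rigid} to a submanifold $M_s$ of codimension $c$. We obtain
\[
cS\le p\le(d-r+4+7c)H\le c\,(d-r+11)H,
\]
which contradicts the assumption on $S$.
\end{proof}

For the lower bounds, it suffices to treat tanh.
Indeed, the identity $(1+e^{-t})^{-1}=(1+\tanh(t/2))/2$ converts sigmoid networks into tanh networks by an invertible linear change of parameters, which multiplies each $W_l$ by a nonzero scalar.
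For the specific target in Theorem~\ref{thm:lower}(b), we treat both activations directly.

\begin{lemma}\label{lem:free}
Let $\sigma$ be tanh or the sigmoid, and let $W_1,\ldots,W_{L-1}$ be invertible.
Then the entries of $h_0,\ldots,h_{L-1}$, as functions on $\R^d$, are algebraically independent over $\C$.
\end{lemma}
\begin{proof}
The claim holds for $h_0=x$. Suppose that it holds for $h_0,\ldots,h_{l-1}$, where $l<L$.
Since the weights are invertible, $\ld(z_1,\ldots,z_l)=ld$.
For both activations, $\varphi$ is a M\"obius transformation, so $\C(h_0,\ldots,h_l)$ contains $x$, $z_j$, and $e^{\omega z_j}$ for $j\le l$.
By Lemma~\ref{lem:ax2}, this field has transcendence degree at least $(l+1)d$, which is its number of generators.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jac}]
Let $\sigma=\tanh$, and omit the stars.
The derivative of $f_\theta(x)$ in the direction $(\dot W_l,\dot b_l)_l$ is
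\begin{equation}\label{eq:tangent}
\sum_{l=1}^LQ_l(\dot W_lh_{l-1}+\dot b_l),\qquad Q_L=I,\quad Q_l=Q_{l+1}W_{l+1}\big(I-\diag(h_l)^2\big).
\end{equation}
The determinant in question is thus a polynomial in the entries of $h_l(x_s)$, for $0\le l<L$ and $s\le S_0$.
By Lemma~\ref{lem:free}, applied to one sample point at a time, it is a nonzero analytic function of the sample if this polynomial is nonzero.
To check the latter, we may assign arbitrary values to the variables $h_l(x_s)$.

Divide the indices $s$ into $L$ groups of size $d+1$.
In group $j$, let $h_{j-1}$ run through $d+1$ affinely independent points of $\{-1,1\}^d$, and set all other $h_l$ to zero.
In this group, $Q_l=0$ for $l<j$, and $Q_j$ is invertible.
Suppose that \eqref{eq:tangent} vanishes for all $s$.
Group $L$ gives $(\dot W_L,\dot b_L)=0$.
Once $(\dot W_l,\dot b_l)=0$ for all $l>j$, group $j$ gives $(\dot W_j,\dot b_j)=0$.
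Hence, the polynomial is nonzero at this assignment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $S<S_0=L(d+1)$.
By Fubini's theorem, almost every sample of size $S$ extends to a sample of size $S_0$ as in Lemma~\ref{lem:jac}.
By the inverse function theorem, there are parameters arbitrarily close to $\theta^\star$ that keep the outputs at $x_1,\ldots,x_S$ and change the output at $x_{S_0}$.
Thus, the sample does not determine the target.

(b) The rank is $r$ by \eqref{eq:sylvester}.
For $l<L$, we vary the rows $i=r,\ldots,d$ of $(W_l,b_l)$, and we keep all other parameters at their target values.
This gives $p=(d-r+1)(L-1)(d+1)$ parameters $\eta$.
The first $r-1$ neurons of each hidden layer do not depend on $\eta$.
Hence, only the $r$th output, which we denote by $g_\eta$, depends on $\eta$.

Write $\sigma'=\psi(\sigma)$, where $\psi(y)=1-y^2$ for tanh and $\psi(y)=y-y^2$ for the sigmoid.
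At the target, the derivative of $g_\eta$ in a direction $\dot\eta$ is
\[
\sum_{l=1}^{L-1}\sum_{i=r}^d(\dot W_lh_{l-1}+\dot b_l)_i\prod_{j=l}^{L-1}\psi(h_{j,i}),
\]
where $h_{j,i}$ is the $i$th entry of $h_j$.
For $\dot\eta\ne0$, let $l$ be the smallest index with $(\dot W_l,\dot b_l)\ne0$, and let $i$ index a nonzero row.
The term $(l,i)$ has degree two in the variable $h_{l,i}$, whereas every other nonzero term has degree at most one in it.
The sum is therefore a nonzero polynomial, and by Lemma~\ref{lem:free} it is a nonzero function of $x$.

Thus, the $p$ functions $\partial g_\eta/\partial\eta_j$ are linearly independent at the target.
The determinant of their values at $x_1,\ldots,x_p$ is then a nonzero analytic function of these points, so it is nonzero almost everywhere.
The argument in (a) now applies to every $S<p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
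(a) For almost every sample, each subsample of size $S(\theta^\star)$ determines the target.
A network that fits $S-k$ labels agrees with $f^\star$ on at least $S-2k$ sample points.

(b) The analytic function $(\theta,x)\mapsto\Vert f_\theta(x)-f^\star(x)\Vert^2$ vanishes wherever $\hat{\mathcal E}(\theta)^2$ does.
Apply the {\L}ojasiewicz inequality.

(c) Let $\mathcal T=\{\theta\mid f_\theta=f^\star\}$.
Every element of $\mathcal T$ is invertible, since $r=d$.
By Lemma~\ref{lem:jac}, its elements are isolated.
As $\mathcal T$ is closed, it is countable and meets each closed ball in a finite set.
We have $S\ge L(d+1)$ by Theorem~\ref{thm:lower}(a).
Lemma~\ref{lem:jac} therefore shows that, for almost every sample, $\theta\mapsto(f_\theta(x_s))_s$ has an injective derivative at every $\theta^0\in\mathcal T$.

Near such a point, $\hat{\mathcal E}(\theta)$ is at least a positive constant times $\Vert\theta-\theta^0\Vert$, and the supremum in (b) is at most a constant times $\Vert\theta-\theta^0\Vert$.
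Remove these finitely many open neighborhoods from the ball $\Vert\theta\Vert\le\rho$.
On the remaining compact set, $\hat{\mathcal E}$ has a positive minimum and the supremum is bounded.
\end{proof}

\section{Comparison with existing results}\label{ap:comparison}
Table~\ref{tab} lists the closest results on exact recovery.

\begin{table}[h]
\centering
\caption{Guarantees for exact recovery of deep networks.}\label{tab}
\small
\begin{tabular}{l|l|l}
\hline
Authors & Observations & Competitors\\
\hline
\citet{fefferman94} & The whole function & Generic networks\\
\citet{vlacic20} & The whole function & All networks\\
\citet{sontag02}; \citet{grohs26} & $2P+1$ samples & All networks\\
\citet{zhang24} & $P_{\mathrm{narrow}}$ samples & Linearized model\\
This paper & $(d-r+11)H+1$ samples & All networks\\
\hline
\end{tabular}
\end{table}

The first two results describe the parameters that realize a given function.
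Theorem~\ref{thm:rigid} has a weaker conclusion, a bound on the dimension, but it assumes agreement only on a submanifold.
A sample of size $2P+1$ works for all targets simultaneously, whereas our exceptional null set depends on the target.
The corresponding benchmark for a fixed target is $P+1$.
In the result of \citet{zhang24}, $P_{\mathrm{narrow}}$ is the number of parameters of a narrower network that represents a scalar-valued target.
That result gains from compressibility, and ours gains from high rank.
\citet{sarangi26} reduce the number of samples by observing hidden layers, which we do not observe.

The use of a stratified incidence set in the proof of Theorem~\ref{thm:upper} follows \citet{sontag02}.
The idea of using Ax's theorem to control solution sets of unexpectedly large dimension comes from the theory of exponential equations \citep{zilber02}.
To our knowledge, the rigidity theorem and the rank law are new.

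\end{document}
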